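# The Price of Cooperation under Adversarial Attacks on Multi-agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent multi-armed bandits (CMA2B), $M$ agents with overlapping subsets of $K$ arms share the work of exploration. Under particular algorithms, attacks on a few agents are known to mislead many others. We show that in heterogeneous settings this vulnerability is inherent in cooperation, and we determine its size. Suppose that each arm is available to at most $\rho$ agents and that the minimal gap is $\Delta$. Among algorithms with regret $\widetilde O(bK/\Delta+M)$ in the absence of attacks, where $1\le b\le\rho$, the optimal worst-case factor in front of an unknown corruption budget is
$$\min\{\rho/b,\ \sqrt{M/b}\}$$
up to logarithmic factors. Full cooperation therefore amplifies corruption by $\widetilde\Theta(\sqrt M)$ in the worst case, where the earlier bounds were $\Omega(1)$ and $O(M)$. The lower bound is a single black-box attack that targets $\widetilde O(\sqrt M)$ agents and gives all the others linear regret, under every algorithm with near-optimal cooperative regret. The upper bound is a polynomial-time algorithm in which agents check one another's estimates.

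## 1 Introduction

Sharing observations lets a group of agents explore each arm once on behalf of everyone. If up to $\rho$ agents can pull each of $K$ arms, independent learners have total regret $\widetilde O(\rho K/\Delta)$, and cooperation reduces the leading term to $\widetilde O(K/\Delta)$ [1]. In exchange, each agent relies on data that it did not collect.

Zuo et al. [2] showed how to exploit this reliance. By manipulating the observations of a few agents, they force many agents running CO-UCB to suffer linear regret. They left open the design of resistant algorithms. Their results raise a basic question: *is the spread of an attack a flaw of particular algorithms, or a cost of cooperation itself?*

The question has a quantitative form. Let the attacker spend a corruption budget $C$ [3], and call the factor multiplying $C$ in the total regret the *amplification*. Independent robust learners have constant amplification. If all agents have the same arms, constant amplification is also compatible with full cooperation [4, 5].

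For heterogeneous arm sets, the main setting of [2], the answer was unknown. The bound of Ghaffari et al. [4] has amplification $M/L_{\min}$, where $L_{\min}$ is the smallest number of agents sharing an arm. This is of order $M$ as soon as one arm is private. The known lower bound was a constant [6].

**Our Contributions.** We close this gap and determine the whole trade-off between cooperation and robustness, up to logarithmic factors.

- In Section 3, we construct an attack that works against every algorithm. If the algorithm has regret $bK/\Delta$ without attacks, then targeting $\widetilde O(\sqrt{bM})$ agents gives all remaining agents linear regret.
- In Section 4, we give the Write-and-Check algorithm. For all arm sets, and without knowing $C$, its regret is $\widetilde O(b\sum_k1/\Delta_k+M+AC)$, where $A=\min\{\rho/b,\sqrt{M/b}\}$.
- In Section 5, we conclude that $A$ is the optimal amplification. The ratio $\rho/b$ is the gain over independent learning. In the worst case, *the amplification equals the gain from cooperation*, until it saturates at $\sqrt{M/b}$.

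The table omits additive $\widetilde O(M)$ terms. All proofs are in the appendix.

| Setting | Regret without attacks | Amplification |
|---|---|---|
| No cooperation [5] | $\widetilde O(\rho K/\Delta)$ | $\Theta(1)$ |
| Homogeneous [4, 5] | $\widetilde O(K/\Delta)$ | $\Theta(1)$ |
| Heterogeneous [4, 6] | $\widetilde O(K/\Delta)$ | between $\Omega(1)$ and $O(M)$ |
| Heterogeneous, this paper | $\widetilde O(bK/\Delta)$ | $\widetilde\Theta(\min\{\rho/b,\sqrt{M/b}\})$ |

**Related Work.** Reward attacks on a single learner were introduced in [7], made black-box in [8], and nearly optimized against UCB and Thompson sampling in [9]. Defenses against corruption began with [3, 10] and were extended to agents with a common arm set in [4, 5, 6, 11]. The work on malicious agents in [11, 12, 13] also assumes a common bandit problem. Shi [14] studies an amplification caused by one particular sharing protocol, which other protocols avoid. To our knowledge, no earlier result shows that amplification must grow with $M$ for all algorithms.

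Several ingredients of our proofs come from elsewhere. The hard arm sets are inspired by the high-dimensional construction of dense Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov [15]. We analyze them with the standard second-moment method for sparse mixtures. Our algorithm uses successive elimination [16] and exploration at random times [3, 10]. Discarding both parties to a dispute is the player-elimination idea from secure computation [17].

## 2 Preliminaries

There are arms $\mathcal K=\{1,\dots,K\}$, agents $\mathcal M=\{1,\dots,M\}$, and a known horizon $T$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $MKT$.

**Heterogeneous settings.** Agent $m$ can pull only the arms in a nonempty set $\mathcal K^{(m)}$, and we say that it *owns* them. These sets form the *network*, which is known to everyone. We write $\rho\le M$ for an upper bound on the number of owners of an arm. An *instance* gives each arm $k$ a reward distribution on $[0,1]$ with unknown mean $\mu(k)$. There are no collisions, and agents may broadcast after each round.

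The gap of arm $k$ for agent $m$ is $\Delta^{(m)}(k)=\max_{k'\in\mathcal K^{(m)}}\mu(k')-\mu(k)$. If $m$ pulls $k_t^{(m)}$ in round $t$, the regret is
$$R(T)=\sum_{m=1}^M\sum_{t=1}^T\Delta^{(m)}\big(k_t^{(m)}\big).$$
Let $\Delta^{(m)}_{\min}$ be the smallest positive gap of $m$, or $\infty$ if there is none. Put
$$\Delta=\min_m\Delta^{(m)}_{\min},\qquad \Delta_k=\min_{m:\,k\in\mathcal K^{(m)}}\max\big\{\Delta^{(m)}(k),\Delta^{(m)}_{\min}\big\}\ge\Delta .$$
We assume that some gap is positive. Ties are allowed.

**Threat model.** Round $t$ proceeds as follows.

1. Independent rewards $X_t^{(m,0)}(k)$ are drawn for all agents and arms.
2. The attacker sees these rewards and the entire past. It reserves a budget $c_t^{(m)}\in[0,1]$ for each agent.
3. The agents choose arms, using past observations and fresh randomness.
4. The attacker sees their choices. It shows agent $m$ any value in $[0,1]$ within distance $c_t^{(m)}$ of its true reward.

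The total budget $C(T)=\sum_{m}\sum_{t\le T}c_t^{(m)}$ is unknown to the agents.

This model contains the corruption model of [3, 4, 5, 6], in which all corrupted rewards are fixed in step 2. Our attack belongs to that smaller model. It also contains the attacker of [2] for bounded rewards: controlling a target set $\mathcal D$ costs at most $|\mathcal D|T$.

Some advance commitment is needed for a defense to exist. An attacker who pays only for realized changes can give even a single learner linear regret, at a cost proportional to that learner's unattacked regret [8, 18].

## 3 Attacks in Heterogeneous Settings

We first describe a network on which every efficient algorithm is vulnerable, and then the attack.

### 3.1 The Network

Fix $M\ge3$, a parameter $1\le r\le M$, and a gap $0<\Delta\le1/4$. Put
$$\ell=\ln M,\qquad d=2\lceil50\ell^5\rceil,\qquad h=\Big\lceil\sqrt{(d/2)\ln(M/r)}\Big\rceil .$$
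For $x,u\in\{0,1\}^d$, let $Y(x,u)$ be the number of coordinates on which $x$ and $u$ agree, minus $d/2$.

Each agent $m$ has one private arm and a label $x_m\in\{0,1\}^d$. The labels are fixed in Lemma 1. The *shared arms* are the pairs $(u,i)$ with *type* $u\in\{0,1\}^d$ and *index* $i\in\{1,\dots,M^5\}$. Agent $m$ owns $(u,i)$ exactly when $Y(x_m,u)=h$. Arms without an owner are discarded.

In the *base instance* $\nu_0$, private arms are Bernoulli$(1/2)$ and shared arms are Bernoulli$(1/2-\Delta)$.

The *planted instance* $\nu$ is random and is drawn as follows.

1. Draw $w\in\{0,1\}^d$ uniformly.
2. For each agent $j$, draw $u_j$ uniformly among the points nearest to $w$, in Hamming distance, that satisfy $Y(x_j,u_j)=h$.
3. Draw independent uniform indices $i_j$, and call $k_j=(u_j,i_j)$ the *hidden arm* of $j$.
4. Raise the mean of every hidden arm to $1/2+\Delta$. All other arms remain as in $\nu_0$.

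### 3.2 Attack Strategy and Analysis

Let $\mathcal D_0$ be the set of agents $m$ that own arms of type $u_j$ for some $j\ne m$.

> **Algorithm 1: Hide-and-Silence**
>
> Initialize $\mathcal D\leftarrow\mathcal D_0$ and $s_0\leftarrow\lceil1/(250\Delta^2\ell)\rceil$. In each round:
>
> 1. For each $m\in\mathcal D$, independently with probability $2\Delta/(1/2+\Delta)$, reserve $c_t^{(m)}=1$ and set the rewards of all hidden arms to $0$ for $m$. Reserve nothing otherwise.
> 2. After the round, add to $\mathcal D$ each agent $j$ that has now pulled $k_j$ at least $s_0$ times.

To an agent in $\mathcal D$, the hidden arms look exactly as they do in $\nu_0$. The attack uses no information about the agents' algorithm.

**Theorem 1.** *The network has $M\le K\le\exp(O(\log^5M))$ arms, each with at most $2r+O(\log^5M)$ owners. The instances $\nu_0$ and $\nu$ have minimal gap $\Delta$.*

*Let $T\ge1$ and $b>0$. Take any algorithm, possibly centralized, with $\mathbb E R(T)\le bK/\Delta$ on $\nu_0$ without attacks. Run it on $\nu$ against Algorithm 1, and let $\mathcal D$ be the final target set. Then:*

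1. *$\mathbb E|\mathcal D|=O\big((r+bM/r)\log^{3.5}M\big)$ and $\mathbb E C(T)\le4\Delta T\,\mathbb E|\mathcal D|$.*
2. *Every agent outside $\mathcal D$ has regret at least $\Delta(T-\Delta^{-2})$.*
3. *With probability at least $1-7/M$, at most $O(bM^5/\Delta^2)$ observations are changed.*

*For each fixed $\delta\in(0,1)$, a different choice of $d$ gives the same conclusions with $K\le M^{O(\delta^{-4})}$ and with $M^\delta$ in place of $\log^{3.5}M$. The other constants then depend on $\delta$.*

With $r=\sqrt{bM}$, an attack on $\widetilde O(\sqrt{bM})$ agents misleads all the others. Part 3 bounds the attack cost as defined in [2], and this bound depends on $T$ only through $b$. So on this network the objective of [2] can be met against every efficient algorithm.

*Proof Challenge and Key Idea.* We need two properties that appear to conflict. First, all owners of $k_j$ other than $j$ must lie in one small set, common to all $j$. Second, $j$ must look like a typical owner of $k_j$, since otherwise the algorithm would ask $j$ to explore it. Taking every $r$-subset of agents as an arm gives both properties, but it uses so many arms that the resulting factor $\sqrt M$ is smaller than $\log K$.

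The cube gives both properties with few arms. Every $u_j$ is close to $w$, and the direction from $w$ to $u_j$ is independent of the other labels. Any other owner of $u_j$ must therefore already be unusually close to $w$. By symmetry, however, $k_j$ is uniform among the shared arms of $j$.

An efficient algorithm can have only about $b$ of the roughly $r$ owners examine each arm. So about $bM/r$ agents begin to examine their hidden arm. The attacker takes over each of them after a few samples, and those samples are undetectable among the $M^5$ arms of the same type.

## 4 Defenses in Heterogeneous Settings

Fix $1\le b\le\rho$ and put
$$A=\min\{\rho/b,\sqrt{M/b}\}\ge1,\qquad r=bA,$$
$$L=\lceil10\ln(2MKT)\rceil,\qquad I=\lceil\log_2(2MT)\rceil,\qquad J=\lceil\log_2(2MK)\rceil .$$

### 4.1 The Write-and-Check Strategy

The algorithm runs in epochs of doubling length. Each epoch performs a new successive elimination, and its result supplies each agent's *default arm* for the next epoch. The first defaults are arbitrary.

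During an epoch, agent $m$ has a set $\mathcal S^{(m)}$ of *candidates*, and there is a set $\mathcal U$ of *active* agents. An agent removed from $\mathcal U$ keeps its candidates and pulls its default for the rest of the epoch. We write
$$\mathcal N(k)=\{m\in\mathcal U:k\in\mathcal S^{(m)}\},\qquad n_k=|\mathcal N(k)|,$$
always with respect to the current sets. The algorithm uses two subroutines, whose parameters $s$ and $\tau$ are set in Algorithm 2.

**Sweeps.** A sweep lasts $\tau$ rounds. If a group $G\subseteq\mathcal N(k)$ *measures* arm $k$, then in each round each member *probes* $k$ with probability $s/(\tau|G|)$. The group's *estimate* is the sum of the observations from these probes, divided by $s$.

With its remaining probability, an agent pulls its default and discards the observation. These choices are independent across agents and rounds. An agent whose probing probabilities sum to more than one pulls only its default; we show that this is unlikely to occur.

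**Pruning.** While some active agent $m$ satisfies
$$\sum_{k\in\mathcal S^{(m)}}\frac1{n_k}>\frac{\tau}{4bLs},\tag{1}$$
remove one such agent from $\mathcal U$.

> **Algorithm 2: Write-and-Check**
>
> In each epoch $e=0,1,\dots$, set $\mathcal U\leftarrow\mathcal M$ and $\mathcal S^{(m)}\leftarrow\mathcal K^{(m)}$. For each stage $i=1,\dots,I$, put $\varepsilon=2^{-i}$, $s=48L/\varepsilon^2$ and $\tau=2^e\lceil I^2/i^2\rceil$, and perform the following steps.
>
> 1. **Pool.** Prune. Run a sweep in which $\mathcal N(k)$ measures $k$, for every $k$ with $n_k\ge1$. If $n_k>r$ or $\tau<2Ls$, record the estimate as $\hat\mu(k)$. Otherwise declare $k$ *open*.
> 2. **Review.** Repeat $J$ times:
>    - Prune.
>    - For each open $k$, make each member of $\mathcal N(k)$ a *writer* of $k$ independently with probability $\min\{1,bL/n_k\}$. Run a sweep in which each writer of $k$ measures $k$ alone.
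>    - Draw *checkers* afresh in the same way. Run a sweep in which each checker of $k$ measures $k$ alone.
>    - Set $B\leftarrow\emptyset$. While a writer and a checker of the same arm, both outside $B$, have estimates more than $2\varepsilon$ apart, add both to $B$. They may be the same agent.
>    - For each open $k$ with a writer outside $B$, record one such writer's estimate as $\hat\mu(k)$ and close $k$. Remove $B$ from $\mathcal U$.
> 3. **Eliminate.** Remove from $\mathcal U$ every agent with an open candidate. Each remaining agent $m$ deletes the candidates $k$ with $\hat\mu(k)<\max_{k'\in\mathcal S^{(m)}}\hat\mu(k')-6\varepsilon$.
>
> After stage $I$, each agent takes any of its candidates as its next default.

The algorithm runs in polynomial time and needs no shared randomness. Agents communicate only between sweeps, of which there are at most $L^3$.

### 4.2 Analysis

Let $\Lambda=\ln(2MK)\cdot\min\{\ln(2/\Delta),L\}^2$.

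**Theorem 2.** *For every network, instance and attacker, and every $\eta\ge0$, Algorithm 2 satisfies*
$$\mathbb E R(T)\le\eta MT+O\Big(\Lambda L^4\,b\sum_{k}\frac1{\max\{\Delta_k,\eta\}}+L^3M+\Lambda A\,\mathbb E C(T)\Big).$$

The algorithm does not use $\eta$. Taking $\eta=0$ and $\eta=\sqrt{bK/(MT)}$ gives
$$\mathbb E R(T)=\widetilde O\Big(\min\Big\{b\sum_k\frac1{\Delta_k},\ \sqrt{bKMT}\Big\}+M+A\,\mathbb E C(T)\Big).$$
The coefficient of $C(T)$ in Theorem 2 stays bounded as $T$ grows.

*Proof Challenge and Key Idea.* Biasing an arm pooled over more than $r$ agents requires attacking about $r$ of them. At most $M$ agents are harmed, so the amplification is $M/r$. The difficulty lies with arms that have few owners, because one small set of attacked agents may dominate a great many of them.

Suppose that the false estimates of some writers concern $V$ agents in total. Then about $Vb/r$ of those agents are drawn as checkers of a false estimate. Each of them is either attacked or in dispute with a writer. Discarding disputing pairs removes at most two agents per attacked agent. So the writers that survive can harm only $O(r/b)$ agents per attacked agent. This holds for all sets of writers simultaneously, so the attacker may know who writes and who checks.

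Arms whose writers were all discarded are measured again, and a potential argument shows that $J$ repetitions suffice. Balancing $M/r$ against $r/b$ gives $\sqrt{M/b}$.

## 5 The Optimal Trade-off

Theorems 1 and 2 match throughout the range of $b$ and $\rho$.

**Theorem 3.** *Let $1\le b\le\rho\le M$, $0<\Delta\le1/4$ and $A=\min\{\rho/b,\sqrt{M/b}\}$.*

1. *On every network with at most $\rho$ owners per arm, and every instance with minimal gap $\Delta$, Algorithm 2 has expected regret $\widetilde O(bK/\Delta+M+AC)$ whenever $C(T)\le C$.*
2. *Let $M$ be sufficiently large and $A\ge\ln^6M$. There is such a network, with $M\le K\le\exp(O(\log^5M))$, for which the following holds at every horizon $T\ge8bK/(M\Delta^2)$. Suppose an algorithm guarantees*
$$\mathbb E R(T)\le bK/\Delta+aC$$
*for all instances with minimal gap $\Delta$, all $C\ge0$, and all attacks with $C(T)\le C$. Then $a=\Omega(A/\log^{3.5}M)$.*

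If $A<\ln^6M$, the amplification in part 1 is already polylogarithmic. At the smallest horizon allowed in part 2, all factors hidden in part 1 are polylogarithmic in $M/\Delta$.

The theorems also determine how many agents must be attacked. Take constant gaps and $\rho=M$. An attacker confined to $f$ agents has $C(T)\le fT$. Once $MT$ dominates the unattacked regret bound, giving Algorithm 2 regret $\Omega(MT)$ therefore requires $f=\widetilde\Omega(\sqrt{bM})$. By Theorem 1, on the worst network that many agents suffice against every algorithm with the same unattacked regret.

## 6 Concluding Remarks

With a common arm set, cooperation costs nothing in robustness. With heterogeneous arm sets, full cooperation costs a factor $\widetilde\Theta(\sqrt M)$ in the worst case. Multiplying the amount of exploration by $b$ reduces this factor only by $\sqrt b$.

We have not optimized the logarithmic factors, and the tightness is in the worst case over networks. The optimal amplification of a given network remains open. Our attack also enlarges its target set adaptively, as the standard corruption model permits. It would be interesting to know the optimal exponent when the target set must be fixed in advance.

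## References

[1] L. Yang, Y.-Z. J. Chen, M. Hajiesmaili, J. C. S. Lui, D. Towsley. Distributed bandits with heterogeneous agents. INFOCOM, 2022.

[2] J. Zuo, Z. Zhang, X. Wang, C. Chen, S. Li, J. C. S. Lui, M. Hajiesmaili, A. Wierman. Adversarial attacks on cooperative multi-agent bandits. arXiv:2311.01698, 2023.

[3] T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.

[4] F. Ghaffari, X. Wang, J. Zuo, M. Hajiesmaili. Multi-agent stochastic bandits robust to adversarial corruptions. L4DC, 2025. arXiv:2411.08167.

[5] Z. Hu, C. Chen. A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond. NeurIPS, 2025.

[6] J. Liu, S. Li, D. Li. Cooperative stochastic multi-agent multi-armed bandits robust to adversarial corruptions. arXiv:2106.04207, 2021.

[7] K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.

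[8] F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.

[9] S. Zuo. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. AISTATS, 2024.

[10] A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.

[11] Z. Hu, Y. Wang, C. Chen. Robust decentralized multi-armed bandits: from corruption-resilience to Byzantine-resilience. arXiv:2511.10344, 2025.

[12] D. Vial, S. Shakkottai, R. Srikant. Robust multi-agent multi-armed bandits. arXiv:2007.03812, 2020.

[13] A. Mitra, A. Adibi, G. J. Pappas, H. Hassani. Collaborative linear bandits with adversarial agents: near-optimal regret bounds. arXiv:2206.02834, 2022.

[14] M. Shi. Communication-corruption coupling and verification in cooperative multi-objective bandits. arXiv:2601.11924, 2026.

[15] N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. J. Eur. Math. Soc. 15:1575–1596, 2013.

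[16] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[17] M. Hirt, U. Maurer, B. Przydatek. Efficient secure multi-party computation. ASIACRYPT, 2000.

[18] J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.

[19] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*, Chapter 10. North-Holland, 1977.

## Appendix A: Proofs

Besides the inequalities of Hoeffding and Bernstein, we use two standard consequences of the exponential Markov inequality. For a finite adapted sequence $Z_i\in[0,1]$,
$$\Pr\Big(\sum_iZ_i>2\sum_i\mathbb E[Z_i\mid\text{past}]+x\Big)\le e^{-x}.\tag{2}$$
For a sum $Z$ of independent indicators,
$$\Pr\big(Z<\tfrac12\mathbb EZ-x\big)\le e^{-x}.\tag{3}$$

### A.1 Proof of Theorem 1

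We work with any even $d\ge100\ell$ and put $\gamma=\ell^{5/4}d^{-1/4}$. Let $q=2^{-d}\binom d{d/2+h}$ be the fraction of types that an agent owns. The definition of $h$ gives
$$h\le\sqrt{d\ell}\le d/10,\qquad \ln(M/r)\le2h^2/d\le\ln(M/r)+1.\tag{4}$$

**Lemma 1.** *We have $1/q\le(M/r)\,e^{1+\gamma}\sqrt{2d}$. The labels can be fixed so that each arm has at most $2r+d$ owners and $\mathbb E|\mathcal D_0|\le8re^{12\gamma}$. For any labels, $k_j$ is uniform over the $q2^dM^5$ shared arms of $j$.*

*Proof.* The standard binomial estimate [19] states that
$$q\ge(2d)^{-1/2}\exp\big(-d\,\mathrm{kl}(\tfrac12+\tfrac hd,\tfrac12)\big),$$
where $\mathrm{kl}$ is the binary relative entropy. Its power series gives $\mathrm{kl}(\frac12+y,\frac12)\le2y^2+4y^4$. The first claim follows from (4) and $4h^4/d^3\le4\ell^2/d\le\gamma$. Hoeffding's inequality and (4) also give $q\le r/M$.

For fixed labels, consider the set of coordinates on which $u_j$ agrees with $x_j$. It has size $d/2+h$, and its law is invariant under permutations of the coordinates. It is therefore uniform, which proves the last claim.

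Now draw the labels independently and uniformly. By (2), the probability that some type has more than $2r+d$ owners is at most $2^de^{-d}<1/2$.

Put $g=3(d\ell^3)^{1/4}$ and fix $m\ne j$. The points $u_j$ and $w$ differ in $F=|h-Y(x_j,w)|$ coordinates. By Hoeffding's inequality, $F\le2\sqrt{d\ell}$ except with probability $2M^{-2}$. The label $x_m$ is independent of $(w,u_j)$. So, given $(w,u_j)$, the difference $Y(x_m,u_j)-Y(x_m,w)$ is a sum of $F$ independent uniform signs. Hence
$$\Pr\big(Y(x_m,u_j)-Y(x_m,w)>g\big)\le2M^{-2}+\exp\Big(-\frac{g^2}{4\sqrt{d\ell}}\Big)\le3M^{-2}.$$

If $m\in\mathcal D_0$, then either this event occurs for some $j\neq m$, or $Y(x_m,w)\ge h-g$. Since $\max\{h-g,0\}^2\ge h^2-2hg$, the second case has probability at most
$$\exp\big(-2h^2/d+4hg/d\big)\le(r/M)e^{12\gamma}.$$
Summing over $m$ gives $\mathbb E|\mathcal D_0|\le re^{12\gamma}+3\le4re^{12\gamma}$. By Markov's inequality, the conditional expectation given the labels is at most $8re^{12\gamma}$ with probability at least $1/2$. Some labeling therefore has both required properties. ∎

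Fix such labels. Let $\mathbb P$ describe the attacked run on $\nu$. Let $\mathbb P_0$ describe the unattacked run on $\nu_0$, with $w$ and the arms $k_j$ drawn as before but independently of the run. The *transcript* consists of the agents' randomness, actions and observations.

**Lemma 2.** *For every agent $j$ and every event $E$ determined by the transcript and $k_j$,*
$$\mathbb P(E)\le3\,\mathbb P_0(E)+4M^{-2}.$$

*Proof.* Condition throughout on $w,u_1,\dots,u_M$, which determine $\mathcal D_0$. Represent the observations by a table with one row for each agent and arm. Successive pulls read successive entries of the row.

An agent in the current target set observes every hidden arm as Bernoulli$(1/2-\Delta)$. An agent $m\notin\mathcal D_0$ owns no hidden arm except $k_m$, and it joins the target set after pulling $k_m$ exactly $s_0$ times. So, given the indices, the attacked run has the law of a run on a table with independent entries. This table is distributed as under $\nu_0$, with one exception: for each $m\notin\mathcal D_0$, the first $s_0$ entries of row $(m,k_m)$ are Bernoulli$(1/2+\Delta)$. Call these entries the *block* of $m$.

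Let $W_{m,i}$ be the likelihood ratio of Bernoulli$(1/2+\Delta)$ to Bernoulli$(1/2-\Delta)$ on the first $s_0$ entries of row $(m,(u_m,i))$. We claim that, for $m\notin\mathcal D_0$,
$$\mathbb E_0W_{m,i}^2\le3,\qquad\mathbb P(W_{m,i_m}>3)\le M^{-2}.\tag{5}$$
If $s_0=1$, then $W_{m,i}\le3$ and $\mathbb E_0W_{m,i}=1$, so (5) holds. Otherwise $s_0\Delta^2\le1/(125\ell)$, and
$$\mathbb E_0W_{m,i}^2=\Big(1+\frac{16\Delta^2}{1-4\Delta^2}\Big)^{s_0}\le e^{22/125}\le3.$$
Under $\mathbb P$, the variable $\ln W_{m,i_m}$ is a sum of $s_0$ independent terms $\pm\theta$, where $\theta=\ln\frac{1+2\Delta}{1-2\Delta}\le5\Delta$. Its mean is $2\Delta\theta s_0\le0.08$. Since $\ln3>1.08$, Hoeffding's inequality bounds the probability in (5) by $\exp(-1/(2s_0\theta^2))\le M^{-2}$. This proves the claim.

Let $\mathbb Q$ be obtained from $\mathbb P$ by giving the block of $j$ its distribution under $\nu_0$. If $j\in\mathcal D_0$, let $\mathbb Q=\mathbb P$. Otherwise $d\mathbb P/d\mathbb Q=W_{j,i_j}$. In both cases (5) gives
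$$\mathbb P(E)\le3\,\mathbb Q(E)+M^{-2}.$$

Under both $\mathbb Q$ and $\mathbb P_0$, the index $i_j$ is uniform and independent of the table. The density of the table under $\mathbb Q$ with respect to $\mathbb P_0$ is
$$\prod_{m\notin\mathcal D_0\cup\{j\}}\Big(M^{-5}\sum_{i=1}^{M^5}W_{m,i}\Big).$$
Under $\mathbb P_0$, the variables $W_{m,i}$ are independent with mean one. By (5), the $\chi^2$-divergence between the two table laws is at most $(1+2M^{-5})^M-1\le4M^{-4}$. Their total variation distance is at most half the square root of this, which is $M^{-2}$. Thus $\mathbb Q(E)\le\mathbb P_0(E)+M^{-2}$. Averaging over the conditioning completes the proof. ∎

We now prove the three parts of the theorem. On $\nu_0$, every pull of a shared arm costs $\Delta$. The expected number of such pulls is therefore at most $bK/\Delta^2$, and $K\le2^{d+1}M^5$.

Let $N_j$ count the pulls of $k_j$ by agent $j$, and let $N_j'$ count its pulls by all agents. Under $\mathbb P_0$, the arm $k_j$ is independent of the run. By the uniformity in Lemma 1,
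$$\sum_j\mathbb E_0N_j\le\frac{2b}{q\Delta^2},\qquad\mathbb E_0N_j'\le\frac{2b}{q\Delta^2}\quad\text{for each }j.\tag{6}$$

*Part 1.* Lemma 2, Markov's inequality and (6) give
$$\mathbb E|\mathcal D\setminus\mathcal D_0|\le\sum_j\mathbb P(N_j\ge s_0)\le\frac{6b}{q\Delta^2s_0}+\frac4M\le\frac{1500\,b\ell}q+\frac4M .$$
Together with Lemma 1, this yields
$$\mathbb E|\mathcal D|=O\big(e^{12\gamma}\,\ell\sqrt d\,(r+bM/r)\big).$$
For $d=2\lceil50\ell^5\rceil$ we have $\gamma\le1$, which gives the stated bound. For $d=2\lceil(13/\delta)^4\ell\rceil$ we have $\gamma\le\delta\ell/13$ and $K\le M^{O(\delta^{-4})}$, which gives the version with polynomially many arms. Each target agent costs at most $4\Delta$ per round in expectation, so $\mathbb EC(T)\le4\Delta T\,\mathbb E|\mathcal D|$.

*Part 2.* For $j\notin\mathcal D$, the arm $k_j$ is the unique optimal arm. Agent $j$ pulls it at most $s_0-1\le\Delta^{-2}$ times, and each other pull costs at least $\Delta$.

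*Part 3.* By (6) and Lemma 2, $N_j'>2bM^2/(q\Delta^2)$ has probability at most $7M^{-2}$. Only observations of hidden arms are changed. So, with probability at least $1-7/M$, at most $2bM^3/(q\Delta^2)=O(bM^5/\Delta^2)$ observations are changed. ∎

### A.2 Proof of Theorem 2

For the analysis, complete the last epoch with no further corruption. This can only increase the regret. There are at most $L$ epochs, each with $I(2J+1)\le L^2$ sweeps.

Call an estimate of arm $k$ *wrong* if it differs from $\mu(k)$ by more than $3\varepsilon$. Within a review, after its pruning step, define
$$\Phi=\sum_{k\text{ open}}n_k,\qquad\Psi(B)=\sum_{k\text{ open}}|\mathcal N(k)\setminus B|\cdot\mathbf 1\{k\text{ has no writer outside }B\}.$$
For $P\subseteq\mathcal M$, consider the open arms for which some writer in $P$ has a wrong estimate. Let $V(P)$ be the union of $\mathcal N(k)$ over these arms. Let $Z(P)$ be the number of agents that check at least one of them.

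**Lemma 3.** *With probability at least $1-1/(MT)$, the following hold in every sweep and every review.*

- *(a) Each agent's probing probabilities sum to at most one.*
- *(b) If $G$ measures $k$, and the budget spent on $G$ in the sweep is at most $\tau|G|\varepsilon/4$, then the estimate has error at most $\varepsilon$.*
- *(c) $\Psi(B)\le\Phi/2+4A|B|$ for all $B\subseteq\mathcal M$.*
- *(d) $|V(P)|\le2A\,Z(P)+4A|P|$ for all $P\subseteq\mathcal M$.*

*Proof.* (a) After pruning, no active agent satisfies (1). In a pooling sweep, the probabilities therefore sum to at most $1/(4bL)$.

Open arms exist only if $\tau\ge2Ls$. In that case an agent writes at most $\tau/(4s)$ arms in expectation. By (2), it writes at most $\tau/(2s)+L\le\tau/s$ arms, except with probability $e^{-L}$. It probes each of them with probability $s/\tau$. The same argument applies to checking.

(b) Condition on the start of a sweep for which (a) holds. The sum of the true rewards of the group's probes is a sum of independent variables in $[0,1]$, with mean $s\mu(k)$ and variance at most $s$. By Bernstein's inequality, it is within $s\varepsilon/4$ of its mean, except with probability $2e^{-s\varepsilon^2/48}=2e^{-L}$.

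The attack changes this sum by at most $\sum_{t}\sum_{m\in G}c_t^{(m)}\mathbf 1\{m\text{ probes }k\text{ in round }t\}$. Each budget is reserved before the corresponding probe is drawn. Let $C_G$ be the budget spent on $G$ in the sweep. By (2), the change is at most $2sC_G/(\tau|G|)+L$, except with probability $e^{-L}$. If $C_G\le\tau|G|\varepsilon/4$, the error of the estimate is thus at most $\varepsilon/4+\varepsilon/2+L/s\le\varepsilon$.

(c) Every open arm with $n_k\ge1$ has a writer, except with total probability $Ke^{-bL}$. This gives $\Psi(\emptyset)=0$.

Fix $B\ne\emptyset$ and put $\lambda=L/(2A)=bL/(2r)$. The terms $\Psi_k$ of $\Psi(B)$ are independent. Let $x=|\mathcal N(k)\setminus B|\ge1$. Then $\Psi_k=x$ with probability at most $e^{-bLx/n_k}$, and $\Psi_k=0$ otherwise. Open arms have $n_k\le r$, so
$$\mathbb Ee^{\lambda\Psi_k}\le1+\lambda xe^{\lambda x-bLx/n_k}\le1+\lambda xe^{-bLx/(2n_k)}\le1+\frac{\lambda n_k}{bL}\le e^{\lambda n_k/2}.$$
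By Markov's inequality, (c) fails for $B$ with probability at most $e^{-4\lambda A|B|}=e^{-2L|B|}$. The sum over nonempty $B$ is $(1+e^{-2L})^M-1\le e^{-L}$.

(d) Condition on the end of the writing sweep, which determines every $V(P)$. If $L\ge A$, then $bL\ge r$ and every member of $\mathcal N(k)$ checks $k$. In that case $Z(P)=|V(P)|$.

Otherwise the members of $V(P)$ contribute to $Z(P)$ independently, each with probability at least $bL/r=L/A$. By (3),
$$Z(P)\ge\frac{L|V(P)|}{2A}-2L|P|,$$
except with probability $e^{-2L|P|}$. This inequality implies (d). The case $P=\emptyset$ is trivial, and the union bound over nonempty $P$ costs at most $e^{-L}$.

The total failure probability is at most $7MKL^3e^{-L}\le1/(MT)$. ∎

From now on we work on the event of Lemma 3. Its complement contributes at most $1$ to the expected regret of the first $T$ rounds.

Fix an epoch. Say that an agent is *lost in stage $i$* if $i$ is the first stage in which one of two things happens: it is removed from $\mathcal U$, or a wrong estimate is recorded for one of its candidates while it is active.

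**Lemma 4.** *If an agent is not lost before stage $i$, where $1\le i\le I+1$, then its candidates at the start of stage $i$ include all its optimal arms and have gaps at most $24\cdot2^{-i}$. Here stage $I+1$ means the end of the epoch.*

*Proof.* This is clear for $i=1$. If the agent is not lost in stage $i$, all its candidates receive estimates with error at most $3\varepsilon$. Elimination with threshold $6\varepsilon$ then keeps every optimal arm. It keeps only arms with gap at most $12\varepsilon=24\cdot2^{-(i+1)}$. ∎

**Lemma 5.** *Let $C_{e,i}$ be the budget spent in stage $i$ of epoch $e$. At most $84A\,C_{e,i}/(\tau\varepsilon)$ agents are lost in this stage for reasons other than pruning.*

*Proof.* **Pooling.** Let $C'$ be the budget spent in the pooling sweep. By (b), a wrong estimate of $k$ requires a budget of more than $\tau n_k\varepsilon/4$ on $\mathcal N(k)$.

Suppose that some arm with $n_k>r$ has a wrong estimate. Then $r<\rho$, so $A=\sqrt{M/b}$ and
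$$M=Ar\le\frac{4AC'}{\tau\varepsilon}.$$
This bounds the number of all agents.

Otherwise, a wrong estimate can be recorded only when $\tau<2Ls$, and only for an arm with $n_k\le r$. No active agent satisfies (1), so each has at most $r\tau/(4bLs)\le A/2$ candidates with $n_k\le r$. Summing the budget requirement over the wrongly estimated arms thus counts each agent at most $A/2$ times. Hence $\sum_{k\text{ wrong}}n_k\le2AC'/(\tau\varepsilon)$.

In both cases, pooling loses at most $4AC'/(\tau\varepsilon)$ agents.

**Disputes.** Call an agent *dirty* in review $j$ if more than $\tau\varepsilon/4$ is spent on it in either of the two sweeps. Let $f_j$ be the number of dirty agents. Then
$$\sum_{j=1}^Jf_j\le\frac{4(C_{e,i}-C')}{\tau\varepsilon}.\tag{7}$$
By (b), the estimates of all other agents have error at most $\varepsilon$. So each pair added to $B$ contains a dirty agent that was not yet in $B$. The final set therefore has $|B|\le2f_j$.

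**Wrong estimates that survive.** Let $P$ be the set of writers outside $B$ that have a wrong estimate. They are dirty, so $|P|\le f_j$. Every agent lost through an estimate recorded in this review belongs to $V(P)$.

Take an agent counted by $Z(P)$ that is not dirty. Its estimate differs by more than $2\varepsilon$ from that of a writer outside $B$. Since the construction of $B$ has stopped, this checker lies in $B$. Hence $Z(P)\le f_j+|B|\le3f_j$, and (d) gives $|V(P)|\le10Af_j$.

**Arms that stay open.** Let $\Phi_j$ be the sum of $n_k$ over the open arms after review $j$, and let $\Phi_0\le MK$ be its value after pooling. Pruning only decreases this sum. Property (c) holds for all sets, so it applies to the adaptively chosen $B$ and gives
$$\Phi_j=\Psi(B)\le\Phi_{j-1}/2+8Af_j .$$
Therefore $\Phi_J\le\frac12+8A\sum_jf_j$. Since $\Phi_J$ and the $f_j$ are integers, it follows that $\Phi_J\le9A\sum_jf_j$. At most $\Phi_J$ agents are removed for having an open candidate.

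The last three causes together lose at most $21A\sum_jf_j$ agents. Applying (7) and adding the bound for pooling proves the lemma. ∎

We now sum the regret. Pulls with gap at most $\eta$ contribute at most $\eta MT$ in the first $T$ rounds, so we count only pulls with larger gap. Put
$$H=\sum_k\frac1{\max\{\Delta_k,\eta\}},\qquad\mathcal K_i=\big\{k:\max\{\Delta_k,\eta\}\le24\cdot2^{-i}\big\}.$$
Summing a geometric series for each arm gives
$$\sum_{i=1}^I2^i|\mathcal K_i|\le48H.\tag{8}$$

Call an agent *relevant* in stage $i$ if it is not lost before that stage and starts it with a candidate of gap greater than $\eta$. By Lemma 4, a relevant agent $m$ has $\eta<24\varepsilon$ and $\Delta\le\Delta^{(m)}_{\min}\le24\varepsilon$, and all its candidates have gap at most $24\varepsilon$. So all its candidates lie in $\mathcal K_i$. We divide the pulls into three groups.

**Probes by agents not lost in an earlier stage.** Only relevant agents matter. Their probes cost at most $24\varepsilon$ each and are on arms of the deterministic set $\mathcal K_i$. In every sweep, the unconditional expected number of probes of a given arm is at most $bLs$. By (8), the expected total over all epochs is at most
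$$L\sum_i(2J+1)\cdot bLs\,|\mathcal K_i|\cdot24\varepsilon=O(JL^3bH)=O(\Lambda L^3bH).$$

**Later probes by lost agents, and their default pulls in the next epoch.** Let an agent be lost in stage $i$ of epoch $e$. All these pulls are on arms that were its candidates at the start of stage $i$. We may therefore assume that it was relevant in that stage, and each such pull costs at most $24\varepsilon$.

Epoch $e$ has at most $3(2J+1)2^eI^2$ rounds, and epoch $e+1$ is twice as long. Together they have at most $9(2J+1)i^2\tau$ rounds. Relevance gives $i\le\min\{\log_2(24/\Delta),I\}$, so this number is $O(\Lambda\tau)$. Each relevant lost agent thus costs $O(\Lambda\tau\varepsilon)$.

By Lemma 5, the agents lost for reasons other than pruning cost $O(\Lambda AC_{e,i})$. The sum over all stages and epochs is $O(\Lambda A\,C(T))$.

To count the relevant agents pruned in stage $i$, sum (1) over them, each at the moment of its removal. Only arms of $\mathcal K_i$ appear. Each appearance of $k$ lowers $n_k$ by one, and $n_k$ never increases during the stage. So arm $k$ contributes at most $1+\frac12+\dots+\frac1M\le L$ to the sum. At most $4bL^2s|\mathcal K_i|/\tau$ relevant agents are therefore pruned, and they cost $O(\Lambda bL^32^i|\mathcal K_i|)$. By (8), the sum over all stages and epochs is $O(\Lambda L^4bH)$.

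**Remaining default pulls.** Epoch $0$ has at most $3L^3$ rounds and costs $O(L^3M)$. By Lemma 4, an agent that is never lost in an epoch chooses a default with gap at most $12\cdot2^{-I}\le6/(MT)$. In the first $T$ rounds, such defaults cost at most $6$ in total.

Adding the three contributions proves the theorem. ∎

### A.3 Proof of Theorem 3

Part 1 is Theorem 2 with $\eta=0$, since $\Delta_k\ge\Delta$.

For part 2, apply Theorem 1 with $r=bA/4$, which lies in $[1,M]$ for large $M$. Since $bA\le\rho$ and $\rho\ge A\ge\ln^6M$, each arm has at most $\rho/2+O(\log^5M)\le\rho$ owners. The assumed guarantee with $C=0$ supplies the hypothesis of Theorem 1.

Since $r\le\sqrt{bM}$, we have $r\le bM/r=4M/A$. Hence
$$f:=\mathbb E|\mathcal D|=O\Big(\frac{M\log^{3.5}M}{A}\Big),$$
and $f\le M/16$ for large $M$.

Put $C=32\Delta Tf$. By Markov's inequality, with probability at least $3/4$ we have both $|\mathcal D|\le M/2$ and $C(T)\le C$. Halt the attack just before its budget would exceed $C$. This changes nothing on that event.

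Since $K\ge M$ and $b\ge1$, we have $T\ge8/\Delta^2$. By part 2 of Theorem 1, the halted attack causes expected regret at least
$$\frac34\cdot\frac M2\cdot\frac78\,\Delta T\ge\frac{M\Delta T}4 .$$
The same bound holds for at least one realization of the hidden arms, and hence for a fixed instance with minimal gap $\Delta$. Finally, $bK/\Delta\le M\Delta T/8$. The assumed guarantee therefore gives $aC\ge M\Delta T/8$, so
$$a\ge\frac M{256f}=\Omega\Big(\frac A{\log^{3.5}M}\Big).\qquad∎$$
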